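# Generalized Quadratic Augmented Lagrangian Methods in the Presence of a Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** When its penalty parameters are unbounded, the multiplier algorithm of Zhu, Zhou, Pan, and Zhao reaches the optimal value only if the perturbation function is lower semicontinuous at zero. We modify the algorithm. The subproblems are regularized and solved to approximate global optimality on balls of nonmonotone radii, and an explicit test decides which iterates are output. For every feasible problem with continuous data, the outputs are asymptotically feasible and the upper limit of their objective values is the optimal value, whatever the duality gap. If the regularization centers are dense, the accumulation points of the outputs form exactly the solution set. For semialgebraic data and geometric tolerances, the objective values converge. We then give a necessary and sufficient condition for a class of problems, defined by weighted stability, to be solvable by a deterministic method based on inexact penalty-type subproblems. Under this condition our algorithm, with suitable tolerances, solves the class. No such method solves all continuously differentiable convex problems in three variables, so the upper limit cannot in general be replaced by a limit.

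## 1. Introduction

We study the nonlinear program

$$
\begin{aligned}
\min\quad & f(x)\\
\text{s.t.}\quad & g_i(x)\le 0,\quad i=1,\dots,m,\\
& h_j(x)=0,\quad j=1,\dots,l,\\
& x\in\Omega,
\end{aligned}\tag{P}
$$

where $f,g_i,h_j:\mathbb R^n\to\mathbb R$ are continuous and $\Omega\subset\mathbb R^n$ is closed. The feasible region $X$ is assumed nonempty throughout. The solution set $X^*$ may be empty. The constraint violation and the perturbation function are

$$
\theta(x)=\max_{i,j}\{0,\ g_i(x),\ |h_j(x)|\},\qquad v(\alpha)=\inf\{f(x)\mid x\in\Omega,\ \theta(x)\le\alpha\}.
$$

Thus $v(0)\in[-\infty,\infty)$ is the optimal value, and $v(0^+):=\lim_{\alpha\to0^+}v(\alpha)\le v(0)$.

Augmented Lagrangians remove the duality gap caused by nonconvexity, but not the gap caused by nearly feasible points far from the origin. For $f$ bounded below, the value of the quadratic augmented dual is $v(0^+)$ [1]. We say that (P) has a *duality gap* if $v(0^+)<v(0)$.

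The convergence theory of multiplier methods with globally solved subproblems has two kinds of results. The first says that accumulation points, if there are any, are optimal; see [2, 3] and the recent [4, Theorem 3.5]. The second concerns objective values. Wang and Li [5] gave a necessary and sufficient condition for their convergence. Zhu, Zhou, Pan, and Zhao [6, Theorem 2.5] did so for a generalized quadratic Lagrangian with nonmonotone penalty parameters. If $f$ is bounded below, the subproblems have minimizers, and the penalty parameters are unbounded, their theorem says that $f(x^k)\to v(0)$ exactly when $v(0^+)=v(0)$. In Dolgopolik's general theory [7], absence of a gap is necessary even for boundedness of the iterates.

In this paper we go beyond this condition. Since it is necessary for the algorithm of [6], the algorithm has to change. We keep its Lagrangian, its multiplier update, and the form of its penalty rule. We add a regularization whose level is itself nonmonotone, and a test that selects the iterates to be output. The main results are as follows.

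1. For every problem (P), the outputs satisfy $\theta(x^k)\to0$ and $\limsup f(x^k)=v(0)$ (Theorem 2.5). Without a gap the limit exists. Neither a lower bound on $f$ nor unboundedness of the penalty parameters is assumed.
2. With a fixed regularization center, the outputs have an accumulation point if and only if (P) has a solution. With dense centers, the set of accumulation points equals $X^*$ (Theorem 2.4).
3. Among classes of problems defined by weighted stability, we determine those on which some deterministic method using inexact penalty-type subproblems converges to $v(0)$. Our algorithm, with suitable tolerances, converges on each of them (Theorem 2.10). Within this model of methods, the upper limit in item 1 cannot be improved to a limit (Theorem 2.9).

Several ingredients are known. Tikhonov regularization combined with penalties is classical, under conditions that tie the parameters to the problem [8]. Limiting Lagrangians recover the primal value of convex programs through an additional limit [9], and Tsuchiya et al. [10] analyze such limits for semidefinite programs. Łojasiewicz inequalities on unbounded sets are used for exact penalization in [11]. Rewriting an infimum of suprema as a single upper limit is a device of computability theory [12], and it motivates our output test. Our negative result uses a resisting oracle in the tradition of [13], is in the spirit of the lower bounds on numbers of limits in [14], and borrows the standard domination argument for integer sequences (see [15]). To our knowledge, items 1–3 are new.

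Section 2 contains the algorithm and all convergence results. Section 3 works out two examples, and Section 4 concludes.

## 2. Multiplier Algorithms

For $u=(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^l$ and $c>0$, the augmented Lagrangian of [6] is

$$
L(x,u,c)=f(x)+\sum_{j=1}^l\Big(\mu_jh_j(x)+\frac c2h_j^2(x)\Big)+\frac1{2c}\sum_{i=1}^m\Big(\max{}^2\{0,\phi(cg_i(x))+\lambda_i\}-\lambda_i^2\Big).\tag{2.1}
$$

Here $\phi:\mathbb R\to\mathbb R$ is a strictly increasing $C^1$ function such that $\phi(0)=0$ and $\phi(\alpha)\ge\alpha$ for $\alpha\ge0$.

Since $\phi\le0$ on $(-\infty,0]$, we have

$$
L(x,u,c)\le f(x)\qquad(x\in X).\tag{2.2}
$$

The inequalities $\mu_jh_j+\frac c2h_j^2\ge\frac c4h_j^2-\mu_j^2/c$ and $\max\{0,\phi(cg_i)+\lambda_i\}\ge c\max\{0,g_i\}$ give

$$
L(x,u,c)\ge f(x)+\frac c4\theta(x)^2-\frac{\|u\|^2}{c}\qquad(x\in\mathbb R^n).\tag{2.3}
$$

Norms are Euclidean, and $B_r$ is the closed ball of radius $r$ about the origin. Let $R$ be the set of positive integers $r$ with $\Omega\cap B_r\ne\emptyset$, and put

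$$
d(x,y)=\|x-y\|+|f(x)-f(y)|.
$$

**Algorithm 2.1** (multiplier algorithm with nonmonotone radii).

*Step 1 (initialization).* Choose $M>0$, $c_0>0$, $u^0\in\mathbb R^m_+\times\mathbb R^l$, and positive sequences $\varepsilon_k\to0$ and $\gamma_k\to\infty$. Choose a sequence $\{r_k\}\subset R$ that takes every value in $R$ infinitely often. For $r\in R$, choose a tolerance $\eta_r>0$, a parameter $\delta_r>0$, and a center $a_r\in\mathbb R^n$ such that

$$
\eta_r\to0,\qquad \delta_r(1+\|a_r\|^2)\to0\qquad(r\to\infty).\tag{2.4}
$$

Set $K:=\emptyset$ and $k:=0$.

*Step 2 (solving the subproblem).* With $r=r_k$, find $x^k\in\Omega\cap B_r$ that minimizes

$$
L(x,u^k,c_k)+\delta_r\|x-a_r\|^2
$$

over $\Omega\cap B_r$ to within $\varepsilon_k$ in value. Put

$$
\rho_k=\max\{\theta(x^k),\ f(x^k)-L(x^k,u^k,c_k)\}.
$$

*Step 3 (output test).* Output $x^k$ and add $k$ to $K$ if

$$
\max\{\rho_k,\varepsilon_k\}\le\eta_r\quad\text{and}\quad d(x^k,x^{k'})>\eta_r\ \text{ for all }k'\in K\text{ with }r_{k'}=r.\tag{2.5}
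$$

*Step 4 (estimating multipliers).* For all $i$ and $j$, set

$$
\lambda_i^{k+1}=\max\{0,\phi(c_kg_i(x^k))+\lambda_i^k\}\,\phi'(c_kg_i(x^k)),\qquad \mu_j^{k+1}=\mu_j^k+c_kh_j(x^k).
$$

*Step 5 (updating the penalty parameter).* If $\|u^{k+1}\|\le M$ and $\rho_k\le\varepsilon_k$, set $c_{k+1}=c_k$. Otherwise set

$$
c_{k+1}=\gamma_{k+1}\max\{1,\|u^{k+1}\|^2\}.\tag{2.6}
$$

Increase $k$ by one and return to Step 2.

If $0\in\Omega$, for instance, one may use the radii $1,1,2,1,2,3,\dots$. For $\gamma_k=k$, Step 5 is the rule of [6], apart from the choice of norms and the term $f-L$ in $\rho_k$. That term plays the role of the complementarity test in [3, 4]; see Example 3.2. The proofs use Step 4 only through $\lambda^k\ge0$, so any update with this property may replace it.

From now on, $K$ denotes the set of all output indices, and $I_r=\{k\mid r_k=r\}$. By (2.2) and Step 2, for $k\in I_r$ and $x\in X\cap B_r$,

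$$
f(x^k)+\delta_r\|x^k-a_r\|^2\le f(x)+\delta_r\|x-a_r\|^2+\rho_k+\varepsilon_k.\tag{2.7}
$$

We first examine a single radius, by an argument adapted from [6].

**Lemma 2.2.** *Let $r\in R$ and $X\cap B_r\ne\emptyset$. Then $\rho_k\to0$ along $I_r$, and every accumulation point of $\{x^k\}_{k\in I_r}$ minimizes $f+\delta_r\|\cdot-a_r\|^2$ over $X\cap B_r$.*

*Proof.* We distinguish two cases.

*Case 1.* Formula (2.6) is used finitely often. Then $\rho_k\le\varepsilon_k$ for all large $k$.

*Case 2.* Formula (2.6) is used infinitely often. For large $k$, let $\kappa\le k$ be the last index for which $c_\kappa$ was produced by (2.6). Then $\kappa\to\infty$ as $k\to\infty$, and $c_k=c_\kappa\ge\gamma_\kappa$. If $\kappa=k$, then $\|u^k\|^2/c_k\le1/\gamma_\kappa$. If $\kappa<k$, then $\|u^k\|\le M$. Hence

$$
c_k\to\infty,\qquad \|u^k\|^2/c_k\to0.
$$

By (2.3), $f(x^k)-L(x^k,u^k,c_k)\le\|u^k\|^2/c_k$. Fix $x\in X\cap B_r$. For $k\in I_r$, inequalities (2.2) and (2.3) and Step 2 give

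$$
\frac{c_k}4\theta(x^k)^2\le f(x)+\delta_r\|x-a_r\|^2-\min_{B_r}f+\varepsilon_k+\frac{\|u^k\|^2}{c_k}.
$$

The right side is bounded, so $\theta(x^k)\to0$ along $I_r$.

In both cases $\rho_k\to0$ along $I_r$. Accumulation points therefore lie in $X\cap B_r$, and passing to the limit in (2.7) proves their minimality. $\square$

The next lemma describes the effect of the output test. Each radius contributes only finitely many outputs, but at least one of them is accurate.

**Lemma 2.3.** *The following statements hold.*

*(i) The set $K\cap I_r$ is finite for every $r\in R$.*

*(ii) If $r\in R$ and $X\cap B_r\ne\emptyset$, there are an index $k(r)\in K\cap I_r$ and a minimizer $z_r$ of $f+\delta_r\|\cdot-a_r\|^2$ over $X\cap B_r$ such that $d(x^{k(r)},z_r)\le2\eta_r$.*

*(iii) The set $K$ is infinite. Along $K$, we have $r_k\to\infty$, $\theta(x^k)\to0$, and $\limsup f(x^k)\le v(0)$.*

*Proof.* (i) Since $f$ is continuous, $B_r$ is compact in the metric $d$. By (2.5), the points $x^k$ with $k\in K\cap I_r$ have mutual distances greater than $\eta_r$. So there are finitely many.

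(ii) Let $z_r$ be an accumulation point of the bounded sequence $\{x^k\}_{k\in I_r}$. By Lemma 2.2 it is a minimizer, and some $k\in I_r$ satisfies

$$
\max\{\rho_k,\varepsilon_k\}\le\eta_r,\qquad d(x^k,z_r)\le\eta_r.
$$

If $k\in K$, take $k(r)=k$. Otherwise the second condition in (2.5) failed, so $d(x^k,x^{k'})\le\eta_r$ for some $k'\in K\cap I_r$. Take $k(r)=k'$.

(iii) Part (ii) applies to all large $r$, so $K$ is infinite. By (i), $r_k\to\infty$ along $K$, and hence $\theta(x^k)\le\eta_{r_k}\to0$. For $x\in X$ and large $k\in K$, (2.7) gives

$$
f(x^k)\le f(x)+\delta_{r_k}\|x-a_{r_k}\|^2+2\eta_{r_k}.
$$

By (2.4), $\limsup_{k\in K}f(x^k)\le f(x)$. Now take the infimum over $x\in X$. $\square$

We can now identify the accumulation points of the outputs.

**Theorem 2.4.** *Let $\{x^k\}_{k\in K}$ be the outputs of Algorithm 2.1, and let $A$ be their set of accumulation points.*

*(i) $A\subset X^*$.*

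*(ii) If $X^*\ne\emptyset$ and $a$ is an accumulation point of $\{a_r\}$, then $A$ contains a point of $X^*$ nearest to $a$.*

*In particular, if $\{a_r\}$ has an accumulation point, then $\|x^k\|\to\infty$ along $K$ if and only if $X^*=\emptyset$. If $\{a_r\}$ is dense in $\mathbb R^n$, then $A=X^*$.*

*Proof.* Part (i) follows from Lemma 2.3(iii), continuity, and closedness of $\Omega$.

For (ii), let $x^*$ be a point of the closed set $X^*$ nearest to $a$. For $r\ge\|x^*\|$, the minimality of $z_r$ and the inequality $f(z_r)\ge f(x^*)$ give $\|z_r-a_r\|\le\|x^*-a_r\|$. Thus

$$
\|x^{k(r)}-a_r\|\le\|x^*-a_r\|+2\eta_r.
$$

The indices $k(r)$ are distinct. Along a subsequence with $a_r\to a$, the points $x^{k(r)}$ are bounded and accumulate at some $\bar x\in A$ with $\|\bar x-a\|\le\|x^*-a\|$. By (i), $\bar x\in X^*$.

The first consequence is immediate. For the second, apply (ii) to each $a\in X^*$. $\square$

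Dense centers are compatible with (2.4): enumerate $\mathbb Q^n$ and take $\delta_r=1/(r(1+\|a_r\|^2))$. We turn to the objective values.

**Theorem 2.5.** *For every feasible problem (P) with continuous data, the outputs of Algorithm 2.1 satisfy $\theta(x^k)\to0$ and*

$$
v(0^+)\le\liminf_{k\in K}f(x^k)\le\limsup_{k\in K}f(x^k)=v(0).\tag{2.8}
$$

*In particular, $f(x^k)\to v(0)$ along $K$ if $v$ is lower semicontinuous at zero from the right.*

*Proof.* Lemma 2.3(iii) gives $\theta(x^k)\to0$ and bounds the upper limit by $v(0)$. Since $z_r$ is feasible, Lemma 2.3(ii) gives

$$
f(x^{k(r)})\ge f(z_r)-2\eta_r\ge v(0)-2\eta_r
$$

for all large $r$. So the upper limit equals $v(0)$. Finally, $f(x^k)\ge v(\eta_{r_k})$ for $k\in K$, and $v(\eta_{r_k})\to v(0^+)$. $\square$

It remains to decide when the limit exists in spite of a gap. A *weight* is a nondecreasing function $w:[0,\infty)\to[1,\infty)$. Define

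$$
v_w(\alpha)=\inf\{f(x)\mid x\in\Omega,\ w(\|x\|)\theta(x)\le\alpha\}.
$$

We call (P) *$w$-stable* if $v_w(\alpha)\to v(0)$ as $\alpha\to0^+$. This is the condition of [6] for the problem whose constraints are multiplied by $w(\|x\|)$.

**Theorem 2.6.** *Every feasible problem (P) is $w$-stable for some weight $w$. If (P) is $w$-stable and $w(r)\eta_r\to0$, then the outputs of Algorithm 2.1 satisfy $f(x^k)\to v(0)$.*

*Proof.* We always have $v_w(\alpha)\le v(0)$, so every weight works if $v(0)=-\infty$. Otherwise, for $t\ge1$, put

$$
\beta(t)=\min\big\{1,\ \inf\{\theta(x)\mid x\in\Omega\cap B_t,\ f(x)\le v(0)-1/t\}\big\},
$$

with $\inf\emptyset=+\infty$. The infimum is taken over a compact set that misses $X$ and grows with $t$. Hence $\beta$ is positive and nonincreasing, and $w(t)=1/\beta(\max\{t,1\})$ is a weight.

Let $T\ge1$, $x\in\Omega$, and $f(x)\le v(0)-1/T$. If $\|x\|\ge T$, then $\theta(x)\ge\beta(\|x\|)$. If $\|x\|\le T$, then $\theta(x)\ge\beta(T)$. In both cases $w(\|x\|)\theta(x)\ge\beta(T)$. Therefore $v_w(\alpha)\ge v(0)-1/T$ for $\alpha<\beta(T)$, which proves $w$-stability.

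For the second assertion, note that $f(x^k)\ge v_w(w(r_k)\eta_{r_k})$ for $k\in K$, and use (2.8). $\square$

For semialgebraic problems, the Łojasiewicz inequality supplies tolerances that do not depend on the problem.

**Corollary 2.7.** *Let $\Omega,f,g_i,h_j$ be semialgebraic, and take $\eta_r=2^{-r}$. Then $f(x^k)\to v(0)$ along $K$. Suppose also that $X^*\ne\emptyset$, $a_r\equiv a$, and $\delta_r=1/r$. Then the outputs are bounded, and all their accumulation points are points of $X^*$ nearest to $a$. If the nearest point is unique, the outputs converge to it.*

*Proof.* By (2.8), we may assume that $v(0)$ is finite. We use two facts about continuous semialgebraic functions on a closed semialgebraic set [16, Proposition 2.6.2 and Theorem 2.6.6]:

- Each such function is bounded in absolute value by $C(1+\|x\|^2)^p$ for some $C$ and $p$.
- If $F_1$ vanishes wherever $F_2$ does, then $F_1^N=F_3F_2$ for some integer $N\ge1$ and some continuous semialgebraic $F_3$.

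Applied on $\Omega$ to $F_1=\max\{0,v(0)-f\}$ and $F_2=\theta$, they yield, for $k\in K$ and $r=r_k$,

$$
v(0)-f(x^k)\le e_r:=\big(C(1+r^2)^p2^{-r}\big)^{1/N}.
$$

Together with (2.8), this proves the first assertion. For the others, take for $x$ in (2.7) a solution nearest to $a$. For large $k\in K$ we obtain

$$
\|x^k-a\|^2\le\operatorname{dist}(a,X^*)^2+r(e_r+2^{1-r}).
$$

The last term tends to zero, and Theorem 2.4(i) finishes the proof. $\square$

Could a better method, perhaps one that learns a suitable weight as it runs, converge on every problem? To answer this we specify the competing methods.

**Definition 2.8.** A *relaxation method* is a deterministic rule that knows $n,m,l,\Omega$ and works in stages. At stage $k$, using only the earlier answers, it announces an estimate $s_k\in\mathbb R$ and poses a subproblem $(S,\Psi,\tau)$. Here $\emptyset\ne S\subset\Omega$, $\tau>0$, and

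$$
\Psi:S\times\mathbb R\times\mathbb R^m\times\mathbb R^l\to\mathbb R
$$

is continuous and is nondecreasing in each coordinate of $\mathbb R^m$. An *answer* consists of a point $x\in S$ with

$$
\Psi(x,f(x),g(x),h(x))<\inf_{y\in S}\Psi(y,f(y),g(y),h(y))+\tau,\tag{2.9}
$$

together with the germs of $f,g,h$ at $x$. A *run* on (P) is a finite or infinite sequence of answers to the successive subproblems. The method *solves* (P) if every finite run can be continued and $s_k\to v(0)$ along every infinite run.

Germs determine exact function values and all existing derivatives, and the choice $S=\{x\}$ permits evaluation at any point. The definition covers inexact penalty and multiplier methods with any continuous regularization and any deterministic parameter updates. Algorithm 2.1 is a relaxation method if $s_k$ is the objective value of the latest output before stage $k$, or zero if there is none.

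Let $\mathcal C$ be the class of problems

$$
\min\ (1-x_2)^2\quad\text{s.t.}\quad g(x)\le0,\ x\in\mathbb R^3,
$$

that have a solution and in which $g$ is convex and continuously differentiable.

**Theorem 2.9.** *Consider a relaxation method with the following property: on each problem in $\mathcal C$ with $v(0)=0$, every finite run can be continued and every infinite run has $\liminf s_k\le0$. Then there is a weight $w^*$ such that the following holds. If a weight $w$ satisfies $w(t)>w^*(t)$ for arbitrarily large $t$, then some $w$-stable problem in $\mathcal C$ has*

$$
v(0)=1,\qquad v(0^+)=0,
$$

*and admits an infinite run with $\liminf s_k\le0$.*

*Proof.* For a convex function $G:\mathbb R^3\to\mathbb R$, let

$$
eG(x)=\min_y\big\{G(y)+\tfrac12\|x-y\|^2\big\}
$$

be its Moreau envelope. The minimizer $pG(x)$ is unique and continuous in $x$, and $eG$ is convex and $C^1$ [17, Theorem 2.26]. Clearly $eG\le G$, and $eG$ is monotone in $G$. If $G\ge0$, then $eG\ge0$ and the two functions have the same zeros. We also need a locality property:

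(L) If a convex function $G'$ agrees with $G$ near $pG(x)$, then $eG'=eG$ near $x$.

Indeed, for $x'$ near $x$, the point $pG(x')$ is a local, hence global, minimizer of $G'+\frac12\|x'-\cdot\|^2$.

The rest of the proof has six parts. Since $f$ is fixed, we regard an answer as a pair consisting of a point and a germ of $g$.

*Part 1: a plane that the method does not meet.* Call $G$ *rational* if it is the maximum of finitely many affine functions with rational coefficients. For each nonempty $S\subset\mathbb R^3$, fix a countable dense subset $D(S)$. Call a finite sequence of pairs *special* if:

- each point lies in $D(S)$, where $S$ is the set that the method poses after the preceding pairs;
- each germ is the germ at that point of $eG$ for some rational $G$.

A special sequence need not be a run. If necessary, we extend the rule of the method arbitrarily to all finite sequences. By induction on length, the set $\Sigma$ of special sequences is countable. So we can fix an irrational number $\xi$ that is not the third coordinate of any point occurring in a member of $\Sigma$.

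*Part 2: the problems.* Let $Q_i$ be the closed dyadic interval of length $2^{-i}$ containing $\xi$, and put

$$
U(z)=\sup_{i\ge1}2^{-i}\operatorname{dist}(z,Q_i).
$$

This function is convex, nonnegative, and $1$-Lipschitz, and it vanishes only at $\xi$. Since $\xi$ is interior to each $Q_i$, for every $i$ we have $U(z)\le2^{-i}|z-\xi|$ near $\xi$. Hence $U(z)=o(|z-\xi|)$.

Below, $\omega$ and $\pi$ denote nonempty nondecreasing sequences of positive integers. The sequence $\pi$ is always finite, and $\omega|J$ consists of the first $J$ terms of $\omega$. For finite or infinite $\omega$, define

$$
G_\omega(x)=\max\Big\{U(x_3),\ \sup_j\frac{x_2-x_1/j}{\omega_j}\Big\},\qquad g_\omega=eG_\omega.
$$

The function $G_\omega$ is convex, nonnegative, and $2$-Lipschitz. Let $(P_\omega)$ be the problem of minimizing $(1-x_2)^2$ subject to $g_\omega(x)\le0$. Its feasible region is

$$
\{x\mid x_3=\xi,\ x_2\le x_1/j\text{ for every index }j\text{ of }\omega\}.
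$$

If $\omega$ has finite length $J$, then $(J,1,\xi)$ is a solution and $v(0)=0$. If $\omega$ is infinite, then feasible points have $x_2\le0$, so $(0,0,\xi)$ is a solution and $v(0)=1$. All these problems belong to $\mathcal C$.

*Part 3: germs off the plane.* Let $\pi$ have length $J$, and let $x_3\ne\xi$. We claim:

(a) the germ of $g_\pi$ at $x$ is that of $eG$ for a rational $G$;

(b) there is an integer $N$ such that $g_\omega=g_\pi$ near $x$ whenever $\omega$ properly extends $\pi$ and $\omega_{J+1}\ge N$.

Put $y=pG_\pi(x)$, and suppose that $y_3=\xi$. Replace $y_3$ by $\xi+t(x_3-\xi)$ for small $t>0$. This increases $G_\pi$ by at most $U(\xi+t(x_3-\xi))=o(t)$. It decreases $\frac12\|x-y\|^2$ by $(t-t^2/2)(x_3-\xi)^2$. This contradicts the minimality of $y$, so $y_3\ne\xi$.

There are therefore a bounded neighborhood $V$ of $y$ and a number $b>0$ with $U(y_3')\ge b$ for all $y'\in V$. On $V$, all terms of $U$ with sufficiently large $i$ are at most $b/2$ and can be omitted. So $G_\pi$ agrees on $V$ with a rational function, and (L) gives (a).

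Next take $N\ge b^{-1}\sup_{y'\in V}(|y'_1|+|y'_2|)$. If $\omega_{J+1}\ge N$, the terms of $G_\omega$ with $j>J$ are at most $b$ on $V$. Thus $G_\omega=G_\pi$ on $V$, and (L) gives (b).

*Part 4: extending a run.* Let $\pi$ have length $J$, and let $\sigma\in\Sigma$ be a run on $(P_\pi)$. By hypothesis it can be continued. The points satisfying (2.9) for the next subproblem form a nonempty relatively open subset of $S$, so one of them lies in $D(S)$.

Paired with the germ of the envelope of any rational function, this point extends $\sigma$ to a special sequence. Its third coordinate is therefore not $\xi$. By (a), its true germ also gives a special sequence. Repeating this step produces an infinite run on $(P_\pi)$ whose initial segments are all special.

Along this run $\liminf s_k\le0$. Hence we can fix a finite special run $E(\sigma,\pi)$ on $(P_\pi)$ that properly extends $\sigma$ and after which the method announces an estimate less than $1/J$. Apply (b) at each point of $E(\sigma,\pi)$, and let $N(\sigma,\pi)$ be the largest of the resulting integers. Then:

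(E) If $\omega$ properly extends $\pi$ and $\omega_{J+1}\ge N(\sigma,\pi)$, then $E(\sigma,\pi)$ is a run on $(P_\omega)$.

To see this, note that the germs at the answer points are unchanged. So the method poses the same subproblems, and the left sides of (2.9) are unchanged. The right sides do not decrease, because $g_\omega\ge g_\pi$ and $\Psi$ is nondecreasing in $g$.

If $\sigma\in\Sigma$ is not a run on $(P_\pi)$, set $N(\sigma,\pi)=1$.

*Part 5: misleading the method infinitely often.* Call an infinite $\omega$ *exceptional* if there are $\sigma\in\Sigma$ and $J'\ge1$ such that

$$
\omega_{J+1}<N(\sigma,\omega|J)\qquad\text{for all }J\ge J'.\tag{2.10}
$$

Fix $\sigma$, $J'$, and $\omega|J'$. By induction on $J$, (2.10) leaves finitely many possibilities for each $\omega|J$. So all sequences with these data are bounded termwise by one sequence of positive integers. There are countably many choices of the data. List the bounding sequences as $W^1,W^2,\dots$, and put

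$$
W_j=j+\max\{W^i_{j'}\mid i\le j,\ j'\le j\}.
$$

Then $W_j$ increases to infinity, and every exceptional $\omega$ satisfies $\omega_j\le W_j$ for all large $j$.

Now let $\omega$ be infinite and not exceptional. Let $\sigma_0$ be the empty sequence and $J_0=0$. Suppose that $\sigma_i\in\Sigma$ is a run on $(P_{\omega|J})$ for every $J>J_i$. Since $\omega$ is not exceptional, there is $J_{i+1}>J_i$ with

$$
\omega_{J_{i+1}+1}\ge N(\sigma_i,\omega|J_{i+1}).
$$

Put $\sigma_{i+1}=E(\sigma_i,\omega|J_{i+1})$. By (E), this is a run on $(P_\omega)$ and on $(P_{\omega|J})$ for every $J>J_{i+1}$, so the induction continues. The union of the $\sigma_i$ is an infinite run on $(P_\omega)$. For $i\ge1$, the estimate announced after $\sigma_i$ is less than $1/J_i$. Hence $\liminf s_k\le0$.

*Part 6: the weights.* Define $w^*(t)=(W_{\lfloor t^2\rfloor+1})^2$. Given $w$ as in the statement, put

$$
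\omega_j=\big\lceil w(\sqrt j)^{1/2}\big\rceil,\qquad\text{so that}\qquad w(\sqrt j)\le\omega_j^2\le4w(\sqrt j).
$$

If $w(t)>w^*(t)$ and $j=\lfloor t^2\rfloor+1$, then $\omega_j^2\ge w(t)>W_j^2$. This happens for infinitely many $j$. So $\omega$ is not exceptional, and $\omega_j\to\infty$. Part 5 provides the required run on $(P_\omega)$.

At $(J,1,\xi)$, the objective is zero and $g_\omega\le G_\omega\le1/\omega_{J+1}$. Letting $J\to\infty$ gives $v(0^+)=0$.

It remains to prove $w$-stability. Let $0<\zeta<1$ and $x_2\ge\zeta$, and take $j=\lceil2\|x\|/\zeta\rceil$. Then

$$
G_\omega(x)\ge q:=\frac{\zeta}{2\omega_j}.
$$

If $\|y-x\|\le q/4$, then $G_\omega(y)\ge q/2\ge q^2/32$. Otherwise $\frac12\|y-x\|^2\ge q^2/32$. Consequently,

$$
g_\omega(x)\ge\frac{q^2}{32}\ge\frac{\zeta^2}{512\,w(\sqrt j)}.
$$

Since $\|x\|\ge\zeta$, we have $j\le3\|x\|/\zeta$. Hence $\sqrt j\le\max\{\|x\|,3/\zeta\}$ and $w(\sqrt j)\le w(\|x\|)\,w(3/\zeta)$. It follows that

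$$
w(\|x\|)\,g_\omega(x)\ge\frac{\zeta^2}{512\,w(3/\zeta)}\qquad\text{whenever }x_2\ge\zeta.
$$

For $\alpha$ smaller than this constant, $v_w(\alpha)\ge(1-\zeta)^2$. Since $\zeta$ is arbitrary, $v_w(\alpha)\to1=v(0)$. $\square$

Thus no relaxation method has $\lim s_k=v(0)$, or even $\liminf s_k=v(0)$, throughout $\mathcal C$. The theorem also applies to Algorithm 2.1 with any fixed parameters. It gives a problem and a run for which the lower and upper limits in (2.8) are $v(0^+)=0$ and $v(0)=1$. So (2.8) is sharp.

We finish with the necessary and sufficient condition.

**Theorem 2.10.** *Let $\mathcal W$ be a nonempty family of weights. Let $\mathcal P(\mathcal W)$ be the class of feasible problems (P) that are $w$-stable for some $w\in\mathcal W$. The following statements are equivalent:*

*(a) there is a positive sequence $\eta_r\to0$ with which the outputs of Algorithm 2.1 always satisfy $f(x^k)\to v(0)$ on problems in $\mathcal P(\mathcal W)$;*

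*(b) some relaxation method solves every problem in $\mathcal P(\mathcal W)$;*

*(c) some relaxation method solves every problem in $\mathcal P(\mathcal W)\cap\mathcal C$;*

*(d) there is a weight $w^*$ such that each $w\in\mathcal W$ satisfies $w(t)\le w^*(t)$ for all $t$ beyond a threshold depending on $w$.*

*Proof.* (a) $\Rightarrow$ (b). Algorithm 2.1 is a relaxation method. Its runs can always be continued, because its subproblems are posed on compact sets.

(b) $\Rightarrow$ (c). This is immediate.

(c) $\Rightarrow$ (d). The objective of $\mathcal C$ is nonnegative. So a problem in $\mathcal C$ with $v(0)=0$ is $w$-stable for every $w$, and the method in (c) satisfies the hypothesis of Theorem 2.9. Let $w^*$ be the weight given there. If some $w\in\mathcal W$ exceeded $w^*$ at arbitrarily large arguments, the method would fail on a problem in $\mathcal P(\mathcal W)\cap\mathcal C$.

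(d) $\Rightarrow$ (a). Take $\eta_r=1/(r\,w^*(r))$ and apply Theorem 2.6. $\square$

The problems without a gap correspond to $\mathcal W=\{1\}$. Every countable family $\{w_1,w_2,\dots\}$ satisfies (d), with $w^*(t)=\max_{i\le t+1}w_i(t)$. The family of all weights does not.

## 3. Examples

The following examples are solved by hand. No numerical experiments are reported.

**Example 3.1.** Consider the polynomial problem

$$
\min\ (x_1x_2-1)^2+(x_1-1)^2\quad\text{s.t.}\quad x_1^2=0,\ x\in\mathbb R^2.
$$

Here $X^*=\{0\}\times\mathbb R$ and $v(0)=2$. For $0<\alpha\le1$ we have $v(\alpha)=(1-\sqrt\alpha)^2$, so $v(0^+)=1$.

The subproblem of [6] minimizes $(x_1x_2-1)^2+q(x_1)$, where

$$
q(t)=(t-1)^2+\mu t^2+\frac c2t^4.
$$

The function $q$ is coercive and $q'(0)=-2$, so its minimizers exist and are nonzero. Every subproblem is therefore solvable, and all its solutions satisfy $x_1x_2=1$. Since $f\ge0$, the argument of Lemma 2.2 gives $x_1^k\to0$. Thus the algorithm of [6] produces $\|x^k\|\to\infty$ and $f(x^k)\to1$, which is not the optimal value.

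Now apply Algorithm 2.1 with $a_r=0$, $\delta_r=1/r$, and $\eta_r=2^{-r}$. Expanding $f$ shows that $2-f(x)\le2(1+\|x\|)\sqrt{\theta(x)}$. Together with (2.7) at $x=0$, this gives, for $k\in K$ and $r=r_k$,

$$
2-2(1+r)2^{-r/2}\le f(x^k)\le2+2^{1-r},\qquad \|x^k\|^2\le r\big(2(1+r)2^{-r/2}+2^{1-r}\big).
$$

The outputs converge to the solution $(0,0)$.

**Example 3.2.** Consider

$$
\min\ \tfrac43x^2\quad\text{s.t.}\quad x\le0,\ x\in\mathbb R,
$$

for which $v\equiv0$. Take $\phi(\alpha)=\alpha+\alpha^3$, and start the algorithm of [6] from $x^0=-1$, $\lambda^0=8/3$, $c_0=1$, with $M=3$. The multiplier update returns $8/3$, and the penalty parameter is kept.

Where $x+x^3+8/3\le0$, we have $x<-1$, and the derivative of $L(\cdot,8/3,1)$ is $8x/3<0$. Elsewhere the derivative is

$$
(x+1)\Big(x^2(3x^2-3x+1)+6x^2+x+\tfrac83\Big),
$$

and the second factor is positive. So $-1$ is the unique minimizer of the subproblem, and the algorithm of [6] never leaves this nonoptimal point.

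Hence unboundedness of the penalty parameters cannot simply be dropped from [6, Theorem 2.5]. At this point $f-L=10/3$, so the residual $\rho_k$ used in Algorithm 2.1 detects the failure.

## 4. Conclusions

We have modified a generalized quadratic multiplier algorithm so that the optimal value of every feasible problem with continuous data is the upper limit of its output values, even when there is a duality gap. With dense centers, the outputs accumulate exactly on the solution set. On a class defined by weighted stability, some relaxation method converges to the optimal value if and only if one weight eventually dominates all the given weights, and Algorithm 2.1 with suitable tolerances is then such a method.

The positive results require approximate global minimization of the subproblems, and we give no bound on the number of iterations between outputs. The negative results are worst-case statements about deterministic methods with positive subproblem tolerances. They do not cover randomized methods or exact minimization.
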